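\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Div}{div}

\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}

\title{Price Normalization, Minimality and Cobb--Douglas Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how minimality of the fixed-resource equilibrium manifold $E(r)$ depends on the normalization of prices. We consider smooth exchange economies with $L$ commodities and $M$ consumers, in which consumption is positive and endowments are unrestricted in sign, and we determine the minimal equilibrium manifolds for every Riemannian metric on the space of relative prices. With a num\'eraire, only constant prices occur. With prices on the unit sphere, $E(r)$ is minimal in the price--endowment space if and only if it is the equilibrium manifold of a Cobb--Douglas economy, and if and only if almost every endowment profile has at most one equilibrium. These manifolds generalize the helicoid, and all of them are stable. Their compact domains have least volume among all oriented competitors with the same boundary when $\min\{L,M\}\le 5$, and, for arbitrary $L$ and $M$, after a suitable choice of the units in which commodities are measured.
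\end{abstract}

\section{Introduction}

Only relative prices matter in an exchange economy, and the rule that normalizes them is usually chosen for convenience. The choice begins to matter once lengths and volumes are measured on the equilibrium manifold. Fixing the price of a num\'eraire and fixing the length of the price vector give the same manifold $E(r)$ and the same equilibria, but different Riemannian metrics. A geometric condition on $E(r)$ may therefore have a different economic meaning under each rule.

The link between the geometry of $E(r)$ and uniqueness goes back to Balasko \cite[Theorem 7.3.9]{Balasko1988}: if every economy with aggregate resources $r$ has exactly one equilibrium, the equilibrium price is constant. Loi and Matta \cite{LM2018} showed that zero curvature implies uniqueness when there are two commodities, and Loi, Matta and Uccheddu \cite{LMU} treated two consumers. In \cite{LM2021}, Loi and Matta read the logarithm of volume as the entropy of a uniform distribution and conjectured that entropy is minimal exactly when equilibrium is unique. They proved this for two consumers, by excluding helicoids, and for two commodities under an asymptotic hypothesis. Their recent note \cite{LM2026} removes that hypothesis and settles the curvature problem in all dimensions. All these papers use a num\'eraire.

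The minimality proof in \cite{LM2026} ends in a suggestive way. It shows that, on a minimal equilibrium manifold with varying prices, the price of the first commodity in units of the second would have to be zero. We shall see that this number enters as a Christoffel symbol, the one that compares the num\'eraire coordinate with the angle of the price vector. This raises the question studied here. Which equilibrium manifolds are minimal under other normalizations, and in particular when prices lie on the unit sphere, as in \cite{MasColell1985}?

We answer it for every metric on prices and for arbitrary numbers $L$ of commodities and $M$ of consumers. Consumption sets are the positive orthant, endowments may have entries of either sign, and, as in \cite{LM2021}, minimality refers to variations inside the price--endowment space. For the sphere, $E(r)$ is minimal if and only if it coincides with the equilibrium manifold of a Cobb--Douglas economy. No other price metric, apart from constant multiples, makes all Cobb--Douglas manifolds minimal. Minimality remains a uniqueness property, but a different one: it holds if and only if almost every economy has at most one equilibrium. It is compatible with varying prices and with exceptional economies that have a continuum of equilibria. As a by-product, the classification extends the num\'eraire theorem of \cite{LM2026} to every $L$.

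Vanishing mean curvature is only the first-order condition for least entropy, and the complete helicoid is unstable. We therefore examine whether the new manifolds are true minima. Because two positive price vectors make an acute angle, they are stable in every dimension. Moreover, a compact domain has least volume among all oriented competitors with the same boundary, however distant, provided its prices lie within an angle $\pi/(2\sqrt2)$ of some direction. This condition is automatic when $\min\{L,M\}\le5$, and it can always be arranged by changing the unit of one commodity. We do not know whether it can be dropped in general.

When prices vary along a single arc, our manifolds are products of a flat factor with at most a quarter turn of the helicoid, whose minimizing property is classical. In general they are pieces of the incidence varieties $\{(p,y):yp=0\}$, where $p$ lies in a $k$-sphere and $y$ is a $k\times(k+1)$ matrix, again times a flat factor. Their closest relatives are the determinantal varieties, whose minimality and minimizing properties are studied in \cite{KL,BCH,Kozhasov,CJZ}, and the higher-dimensional helicoids with one angular variable of \cite{TTWW}. Those results are not used here. We do borrow the parity argument of \cite{LM2026} and Balasko's description of equilibria as intersections of the price-income manifold with budget spaces \cite{Balasko1979}. Our barrier function divides by the cosine of a distance, as J\"ager and Kaul \cite{JK} did for harmonic maps.

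Section \ref{sec:setup} computes the mean curvature of $E(r)$ for an arbitrary price metric. Section \ref{sec:lemma} solves the minimality equation along one fibre. Section \ref{sec:main} contains the classification and the equivalence with generic uniqueness. Sections \ref{sec:stable} and \ref{sec:volume} treat stability and least volume.

\section{The equilibrium manifold under an arbitrary normalization}\label{sec:setup}

Fix $L\ge2$, $M\ge2$ and $r\in\R^L_{++}$, and put
\[
q=L-1,\qquad n=M-1.
\]
Each consumer has a smooth utility function on $\R^L_{++}$. Its gradient is strictly positive, its Hessian is negative definite on the orthogonal complement of the gradient, and its upper contour sets are closed in $\R^L$. The demand $f_i(p,w_i)$ is then smooth for positive prices and incomes. A \emph{Cobb--Douglas economy} has utilities $\prod_\ell x_\ell^{\alpha_{i\ell}}$ with $\alpha_{i\ell}>0$ and $\sum_\ell\alpha_{i\ell}=1$.

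As in \cite{LM2026}, the last endowment is eliminated by the resource constraint. Thus $\Omega(r)$ is the Euclidean space of $n\times L$ matrices $\omega$, whose rows are the first $n$ endowments. Relative prices are represented by points of
\[
S=\{p\in\R^L_{++}:|p|=1\}.
\]
A \emph{price metric} is any Riemannian metric $\gamma$ on $S$. The metric induced from $\R^L$ is the \emph{round metric}. An \emph{affine normalization} $c\cdot p=1$, with $c\ge0$ and $c\neq0$, gives the pull-back of the Euclidean metric under $p\mapsto p/(c\cdot p)$. The num\'eraire and the simplex are of this kind. We give $S\times\Omega(r)$ the product metric.

For $(p,w)\in\R^L\times\R^n$, set $w_M=p\cdot r-\sum_{i\le n}w_i$. Let $\cB$ be the cone of pairs $(p,w)$ such that all prices and all $M$ incomes are positive and $\sum_{i=1}^Mf_i(p,w_i)=r$. The price-income manifold and the equilibrium manifold are
\[
B(r)=\cB\cap(S\times\R^n),\qquad
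E(r)=\{(p,\omega)\in S\times\Omega(r):(p,\omega p)\in B(r)\}.
\]
Their common projection to $S$, the set of equilibrium prices, is denoted by $\cP$. We use three standard facts; see \cite{MasColell1985}.
\begin{enumerate}[label=(\alph*)]
\item $B(r)$ is a connected $n$-dimensional submanifold of $S\times\R^n$. (The sum of the Slutsky matrices has rank $q$, and $B(r)$ is parametrized by the interior Pareto optima, which are homeomorphic to an open simplex.)
\item An economy with strictly positive endowments has an equilibrium.
\item If prices converge to a nonzero vector with a zero coordinate and $w_i$ has a positive limit, then $|f_i(p,w_i)|\to\infty$.
\end{enumerate}
Since $(p,\omega)\mapsto(p,\omega p)$ is a submersion, $E(r)$ has dimension $nL$ and codimension $q$. Its \emph{fibre} over $t=(p,w)\in B(r)$ is the affine space of all $\omega$ with $\omega p=w$.

Fix $x=(p,\omega)$ in this fibre and define
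\[
J_\omega=dw-\omega\,dp:\ T_tB(r)\longrightarrow\R^n.
\]
Differentiating $\omega p=w$ shows that $T_xE(r)$ is the orthogonal sum of
\[
V=\{(0,v):vp=0\}
\qquad\text{and}\qquad
H=\bigl\{X^\omega=\bigl(dp(X),\,J_\omega(X)\,p^\top\bigr):X\in T_tB(r)\bigr\}.
\]
The metric of $H$, read on $T_tB(r)$, is
\begin{equation}\label{eq:metric}
g_\omega(X,X)=\gamma\bigl(dp(X),dp(X)\bigr)+|J_\omega(X)|^2.
\end{equation}

Let $\cL_t=\R t\oplus T_tB(r)\subset\R^L\times\R^n$ be the tangent space of the cone $\cB$. It has dimension $M$, so $\dim\cL_t^\perp=q$. For $(a,b)\in\cL_t^\perp$, define a vector $N_{a,b}$ at $x$ by
\[
\langle N_{a,b},(\dot p,\dot\omega)\rangle=(a+\omega^\top b)\cdot\dot p+b\cdot\dot\omega p.
\]
On $T_xE(r)$ the right-hand side equals $a\cdot\dot p+b\cdot\dot w=0$, so $N_{a,b}$ is normal. Its endowment component is $bp^\top$, and
\begin{equation}\label{eq:orth}
(a+\omega^\top b)\cdot p=(a,b)\cdot t=0.
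\end{equation}
Hence $N_{a,b}=0$ implies $b=0$ and then $a=0$. By dimension, every normal vector is of the form $N_{a,b}$.

Two further objects are needed. The first is the quadratic form on $T_tB(r)$ given by
\[
Q_{a,b}(X,X)=a\cdot\ddot p+b\cdot\ddot w,
\]
computed along any curve in $B(r)$ with velocity $X$ at $t$. It does not involve $\gamma$. The second is the symmetric tensor
\[
\Gamma=\nabla^{\mathrm{round}}-\nabla^{\gamma},
\]
the difference of the two Levi-Civita connections on $S$. It does not involve preferences.

A curve in $E(r)$ with velocity $\dot x=(\dot p,\dot\omega)$ has covariant acceleration
\[
\bigl(\ddot p+|\dot p|^2p-\Gamma(\dot p,\dot p),\ \ddot\omega\bigr)
\]
in $S\times\Omega(r)$. Pair it with $N_{a,b}$, and use \eqref{eq:orth} together with $\ddot w=\ddot\omega p+2\dot\omega\dot p+\omega\ddot p$. With $X=(\dot p,\dot w)$, this gives
\begin{equation}\label{eq:II}
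\langle\II(\dot x,\dot x),N_{a,b}\rangle
=Q_{a,b}(X,X)-(a+\omega^\top b)\cdot\Gamma(\dot p,\dot p)-2\,b\cdot\dot\omega\dot p.
\end{equation}
All three terms vanish on $V$. The last one also vanishes on $H$, because $p\cdot\dot p=0$. Therefore
\begin{equation}\label{eq:mean}
\langle\tr\II,N_{a,b}\rangle
=\tr_{g_\omega}\bigl[Q_{a,b}-(a+\omega^\top b)\cdot\Gamma(dp,dp)\bigr].
\end{equation}
The manifold $E(r)$ is \emph{minimal} when this expression vanishes identically.

\section{The fibre lemma}\label{sec:lemma}

At a point $t=(p,w)$ of $B(r)$, put
\[
K=\Ker dp,\qquad D=dp(T_tB(r))\subset p^\perp,\qquad W=\R p\oplus D,\qquad C=dw(K)^\perp\subset\R^n.
\]
Let $k=\dim D$. Since $dw$ is injective on $K$, also $\dim C=k$. The price projection $\cL_t\to\R^L$ has image $W$ and kernel $K$. Consequently $b$ is the second component of some element of $\cL_t^\perp$ if and only if $b\in C$.

Let $K'$ be any complement of $K$ in $T_tB(r)$. Since $dp$ maps $K'$ isomorphically onto $D$, the fibre contains a point $\omega_0$ with $\omega_0\,dp=dw$ on $K'$. We shall use the points
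\begin{equation}\label{eq:xi}
\omega=\omega_0+\xi,\qquad \xi\in\Hom(\R^L,C),\qquad \xi p=0.
\end{equation}
At these points,
\begin{equation}\label{eq:J}
J_\omega=dw\ \text{ on }K,\qquad J_\omega=-\xi\,dp\ \text{ on }K'.
\end{equation}

The next lemma shows that the contributions of preferences and of the normalization to \eqref{eq:mean} cannot cancel along a whole fibre.

\begin{lemma}[Fibre lemma]\label{lem:fibre}
Suppose that $dp\ne0$ at $t$ and that the mean curvature of $E(r)$ vanishes on the fibre over $t$. Then $\Gamma=0$ on $D\times D$, and $Q_{a,b}=0$ for every $(a,b)\in\cL_t^\perp$.
\end{lemma}

\begin{proof}
Take $\omega$ as in \eqref{eq:xi}. By \eqref{eq:metric} and \eqref{eq:J}, the spaces $K$ and $K'$ are $g_\omega$-orthogonal, and the metric of $K$ is independent of $\xi$. Identifying $K'$ with $D$, the metric of $K'$ is
\[
g_\xi(u,u)=\gamma(u,u)+|\xi u|^2,\qquad u\in D.
\]
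Thus \eqref{eq:mean} becomes
\begin{equation}\label{eq:split}
\tr_KQ_{a,b}+\tr_{g_\xi}\bigl[Q_{a,b}-(a+\omega_0^\top b)\cdot\Gamma\bigr]
-b\cdot\xi\bigl(\tr_{g_\xi}\Gamma\bigr)=0.
\end{equation}
The first two terms are even in $\xi$ and the last is odd, so the last vanishes. Since $b\in C$ is arbitrary,
\[
\xi\bigl(\tr_{g_\xi}\Gamma\bigr)=0.
\]

Fix $\xi|_D$ to be an isomorphism onto $C$. This fixes the vector $\tr_{g_\xi}\Gamma\in p^\perp$, and every extension of $\xi|_D$ to $p^\perp$ annihilates it. Hence it lies in $D$, and then it is zero. As the isomorphism varies, $g_\xi$ runs through all inner products on $D$ for which $g_\xi-\gamma$ is positive definite. Their inverses fill an open set of symmetric tensors, and $\tr_{g_\xi}\Gamma$ is linear in $g_\xi^{-1}$. It follows that $\Gamma=0$ on $D\times D$.

Now \eqref{eq:split} says that an affine function of $g_\xi^{-1}$ vanishes on an open set. Its linear part is zero, that is, $Q_{a,b}=0$ on $K'$. Every $X\notin K$ lies in some complement $K'$, so $Q_{a,b}(X,X)=0$ outside the proper subspace $K$. By continuity, $Q_{a,b}=0$.
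\end{proof}

We call $B(r)$ \emph{linear} if it is contained in an $M$-dimensional linear subspace $\cL$ of $\R^L\times\R^n$. In that case $\cB$ is open in $\cL$, and $\cL_t=\cL$ for all $t$.

\begin{lemma}\label{lem:linear}
The following conditions are equivalent:
\begin{enumerate}
\item all the forms $Q_{a,b}$ vanish at every point where $dp\ne0$;
\item $B(r)$ is linear;
\item $E(r)$ is the equilibrium manifold of a Cobb--Douglas economy with the same $L$, $M$ and $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly (2) implies (1). Assume (1). If $dp\equiv0$, then $p$ is constant and $B(r)\subset\R p\times\R^n$. Otherwise, let $O$ be a component of the open set where $dp\neq0$. The space $\cL_t$ is spanned by a local parametrization of $B(r)$ and its first derivatives, and on $O$ it contains the second derivatives. So $\cL_t$ is constant on $O$, hence on its closure. The rank $\dim W-1$ of $dp$ depends only on $\cL_t$, so $O$ is closed. By (a), $O=B(r)$, which proves (2).

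Write $\mathbf w=(w_1,\ldots,w_M)$. In a Cobb--Douglas economy, market clearing reads
\begin{equation}\label{eq:CD}
p=\Lambda\mathbf w,\qquad \mathbf w\in\R^M_{++},\qquad \Lambda_{\ell i}=\alpha_{i\ell}/r_\ell.
\end{equation}
Thus (3) implies (2).

Finally, assume (2). Apply (b) to endowments proportional to $r$ and rescale prices. This shows that the linear map $(p,w)\mapsto\mathbf w$ takes $\cB$ onto $\R^M_{++}$. It is therefore an isomorphism from $\cL$ to $\R^M$, and $\cB$ is described by $p=\Lambda\mathbf w$, $\mathbf w\in\R^M_{++}$, for some matrix $\Lambda\ge0$. The identity $p\cdot r=\sum_{i\le M} w_i$ gives $\sum_\ell r_\ell\Lambda_{\ell i}=1$. As $\mathbf w$ tends to the $i$-th canonical vector, prices tend to the $i$-th column of $\Lambda$, while $f_i$ remains bounded by $r$. By (c), that column is strictly positive. The numbers $\alpha_{i\ell}=r_\ell\Lambda_{\ell i}$ are the required exponents.
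\end{proof}

\section{Minimality and Cobb--Douglas equilibria}\label{sec:main}

Suppose for a moment that $B(r)$ is linear. Then $W$, $C$ and $k$ do not depend on $t$, and
\[
k+1\le\min\{L,M\}.
\]
The set $\cP$ is open in the unit sphere $S_W$ of $W$. Choose a matrix $\bar\omega$ such that $(p,\bar\omega p)\in\cL$ for all $p\in W$, and let $\Pi_C$ be the orthogonal projection onto $C$. Then $\cL$ consists of the pairs with $p\in W$ and $\Pi_C(w-\bar\omega p)=0$. Put
\[
y=\Pi_C(\omega-\bar\omega)|_W\in\Hom(W,C),
\]
and let $z$ denote the remaining orthonormal coordinates of $\omega-\bar\omega$. In these coordinates, $E(r)$ is an open subset of
\begin{equation}\label{eq:model}
\widehat E=\{(p,y,z)\in S_W\times\Omega(r):yp=0\}.
\end{equation}

\begin{theorem}\label{thm:class}
Let $\gamma$ be any price metric. Then $E(r)$ is minimal if and only if
\begin{enumerate}
\item $E(r)$ is the equilibrium manifold of a Cobb--Douglas economy, and
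\item every great-circle arc contained in $\cP$, parametrized by angle, is a geodesic of $\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
When $B(r)$ is linear, the tangent spaces of $\cP$ are the spaces $D$, so (2) says that $\Gamma=0$ on $D\times D$ at every point. Necessity now follows from Lemmas \ref{lem:fibre} and \ref{lem:linear}. Conversely, under (1) and (2) both terms in \eqref{eq:mean} vanish.
\end{proof}

\begin{corollary}\label{cor:norm}
Under an affine normalization, $E(r)$ is minimal if and only if the equilibrium price is constant. For given $L$, $M$ and $r$, a price metric makes every Cobb--Douglas equilibrium manifold minimal if and only if it is a constant multiple of the round metric.
\end{corollary}

\begin{proof}
A constant price gives a minimal manifold by \eqref{eq:mean}. If $E(r)$ is minimal and the price is not constant, then $\cP$ contains an arc with $p''=-p$ that is a geodesic of $\gamma$. For the normalization $c\cdot p=1$, put $\phi=c\cdot p$. Then
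\[
(p/\phi)'=(\phi p'-\phi'p)/\phi^2,
\]
and the numerator is a nonzero constant vector. The arc can be a geodesic only if $\phi$ is constant, which contradicts $\phi''=-\phi<0$.

By \eqref{eq:CD}, the open arc joining any two points of $S$ is the set $\cP$ of a Cobb--Douglas economy. Hence all Cobb--Douglas manifolds are minimal exactly when $\Gamma\equiv0$, that is, when $\gamma$ is parallel for the round connection. A parallel symmetric tensor commutes with the curvature operators of the sphere, which span $\mathfrak{so}(q)$. It is therefore a multiple of the round metric, and the factor is constant.
\end{proof}

For the round metric, minimality can be recognized by counting equilibria.

\begin{theorem}\label{thm:main}
For the round price metric, the following conditions are equivalent:
\begin{enumerate}
\item $E(r)$ is minimal in $S\times\Omega(r)$;
\item $E(r)$ is the equilibrium manifold of a Cobb--Douglas economy;
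\item almost every $\omega\in\Omega(r)$ has at most one normalized equilibrium price.
\end{enumerate}
If they fail, a nonempty open set of economies in $\Omega(r)$ has at least two equilibria.
\end{theorem}

\begin{proof}
Conditions (1) and (2) are equivalent by Theorem \ref{thm:class}. If they hold, \eqref{eq:model} shows that the equilibrium prices of $\omega$ lie in $\Ker y$. Since $\dim W=\dim C+1$, this kernel is a line for almost every $\omega$. This gives (3).

Suppose that (2) fails. By Lemma \ref{lem:linear}, there is $t=(p,w)\in B(r)$ at which $k\ge1$ and some $Q_{a,b}$ is nonzero. The conditions $b=0$ and $Q_{a,b}=0$ define proper subspaces of $\cL_t^\perp$, so we may choose $(a,b)$ outside both. Choose $X\notin K$ with $Q_{a,b}(X,X)\neq0$, and a complement $K'$ of $K$ containing $X$.

We select a point $\omega=\omega_0+\xi$ as in \eqref{eq:xi}. On $D$, let $\xi$ have kernel $\R\,dp(X)$ and image $C\cap b^\perp$. By \eqref{eq:J}, the map $J_\omega$ then has kernel $\R X$ and image $b^\perp$. On $W^\perp$, set
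\[
\xi u=-|b|^{-2}\bigl((a+\omega_0^\top b)\cdot u\bigr)\,b.
\]
The vector $a+\omega^\top b$ is now orthogonal to $W^\perp$. It is orthogonal to $p$ by \eqref{eq:orth}, and to $D$ because $(a+\omega^\top b)\cdot dp=-b\cdot J_\omega=0$. Hence $a=-\omega^\top b$.

Consider the map
\[
\Psi:B(r)\longrightarrow\R^n,\qquad
\Psi(\tilde p,\tilde w)=\frac{\tilde w-\omega\tilde p}{\tilde p_L}.
\]
It vanishes at $t$, where its differential is $J_\omega/p_L$. Near $t$, the set $\Psi^{-1}(\R b)$ is therefore a smooth curve with velocity $X$ at $t$. Along this curve,
\[
b\cdot\Psi=\frac{a\cdot\tilde p+b\cdot\tilde w}{\tilde p_L}
\]
has first derivative zero and second derivative $Q_{a,b}(X,X)/p_L\neq0$ at $t$. So there are two distinct points $t_1,t_2$ of the curve, as close to $t$ as we wish, at which $\Psi$ takes the same value $\zeta$ and $b\cdot\Psi$ has nonzero derivative along the curve. At these points $d\Psi$ is invertible.

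Add $\zeta$ to the last column of $\omega$ and call the result $\omega'$. Then $t_1$ and $t_2$ are nondegenerate zeros of
\[
\tilde w-\omega'\tilde p=\tilde p_L(\Psi-\zeta).
\]
By the implicit function theorem, both zeros persist for all economies near $\omega'$. Distinct zeros have distinct prices, since the price determines the incomes. This proves the last assertion and shows that (3) fails.
\end{proof}

\begin{remark}
Let $L=M=2$ and $r=(1,1)$, with utilities $x_1^{2/3}x_2^{1/3}$ and $x_1^{1/3}x_2^{2/3}$. Writing $p=(\cos\theta,\sin\theta)$ and $\omega=(\omega^1,\omega^2)$, we find that $E(r)$ is given by
\[
(\omega^1-2)\cos\theta+(\omega^2+1)\sin\theta=0,\qquad \tfrac12<\tan\theta<2.
\]
For the round metric this is a piece of a helicoid. With a num\'eraire it is a piece of a hyperbolic paraboloid. In the latter case $|\Gamma(\partial_\theta,\partial_\theta)|=2p_1/p_2$, which is the factor that closes the proof in \cite{LM2026}. Every admissible $\theta$ is an equilibrium of the economy $(2,-1)$, so ``almost every'' in Theorem \ref{thm:main} cannot be replaced by ``every''.
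\end{remark}

\begin{remark}
In the framework of \cite{Balasko1988}, consumption sets are all of $\R^L$, incomes may have either sign, and every $\omega\in\Omega(r)$ has an equilibrium. Fact (a) still holds. Lemma \ref{lem:fibre} and the implication from (1) to (2) in Lemma \ref{lem:linear} use nothing else, so a minimal $E(r)$ is again an open subset of \eqref{eq:model}. If $k\ge1$, then $W$ contains a vector with entries of both signs, and an economy for which this vector spans $\Ker y$ has no equilibrium. Hence $k=0$. In that framework, minimality is thus equivalent to a constant price for every price metric and all $L$ and $M$, as conjectured for the num\'eraire in \cite{LM2021}.
\end{remark}

\section{Stability}\label{sec:stable}

From now on the price metric is round and $E(r)$ is minimal. We write $|\nabla p|^2=\sum_j|dp(E_j)|^2$, where $(E_j)$ is an orthonormal tangent frame of $E(r)$ or of $\widehat E$. Positivity of prices enters through the following inequality.

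\begin{lemma}\label{lem:poincare}
Every compactly supported Lipschitz function $\phi$ on $E(r)$ satisfies
\[
\int_{E(r)}|\nabla\phi|^2\ \ge\ 4\int_{E(r)}|\nabla p|^2\phi^2.
\]
\end{lemma}

\begin{proof}
We may assume that $k\ge1$ and, by approximation, that $\phi$ is smooth. Extend $\phi$ by zero to $\widehat E$. The group $G=SO(W)$ acts isometrically on $\widehat E$ by $g(p,y,z)=(gp,yg^{-1},z)$, and it preserves $|\nabla p|$.

Fix $x=(p,y,z)\in\widehat E$. Choose an orthonormal basis $u_1,\ldots,u_k$ of $W\cap p^\perp$ such that the vectors $yu_j$ are pairwise orthogonal. Let $g_j(\theta)$ be the rotation through $\theta$ in the plane of $p$ and $u_j$. Since $yp=0$, the curve $g_j(\theta)x$ has initial velocity
\[
X_j=\bigl(u_j,\,-(yu_j)p^\top,\,0\bigr).
\]
These vectors are orthogonal to one another and to $\Ker dp=\{(0,v,\dot z):vp=0\}$. Hence
\[
|\nabla p|^2(x)=\sum_{j=1}^k|X_j|^{-2}.
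\]

For $g\in G$, let $\psi(\theta)=\phi(g\,g_j(\theta)x)$. The corresponding price runs at unit speed along a great circle. A great circle meets $S$ in an arc of length at most $\pi/2$, possibly empty, and $\psi$ vanishes outside this arc. By Wirtinger's inequality,
\[
\int_0^{2\pi}(\psi')^2\,d\theta\ge4\int_0^{2\pi}\psi^2\,d\theta.
\]
Integrating over $G$ and using the invariance of Haar measure, we obtain
\[
\int_Gd\phi(g_*X_j)^2\,dg\ge4\int_G\phi(gx)^2\,dg.
\]
Divide by $|X_j|^2$ and sum over $j$. The vectors $g_*X_j/|X_j|$ are orthonormal, so
\[
\int_G|\nabla\phi|^2(gx)\,dg\ge4\int_G\bigl(|\nabla p|^2\phi^2\bigr)(gx)\,dg.
\]
Integration over $x\in\widehat E$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:stable}
For the round price metric, every minimal equilibrium manifold is stable. More precisely, the second variation of volume along a compactly supported normal field $N\not\equiv0$ satisfies
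\[
\delta^2\vol(N)\ \ge\ \frac12\int_{E(r)}|\nabla^\perp N|^2\ >\ 0.
\]
\end{theorem}

\begin{proof}
The second variation formula \cite{Simons} reads
\[
\delta^2\vol(N)=\int_{E(r)}\Bigl(|\nabla^\perp N|^2-|\langle\II,N\rangle|^2-\sum_j\langle\bar R(N,E_j)E_j,N\rangle\Bigr),
\]
where $\bar R$ is the curvature tensor of $S\times\Omega(r)$. At a given point write $N=N_{a,b}=(N',bp^\top)$, so that $|N|^2=|N'|^2+|b|^2$.

Only the last term of \eqref{eq:II} survives. The form $\langle\II,N\rangle$ thus vanishes on $V\times V$ and on $H\times H$, and its mixed part is $-b\cdot v\,dp(X)$. Summing squares gives
\[
|\langle\II,N\rangle|^2=2|b|^2|\nabla p|^2.
\]
The curvature term equals $\sum_j|N'\wedge dp(E_j)|^2$, which is at most $|N'|^2|\nabla p|^2$. Therefore
\[
\delta^2\vol(N)\ge\int_{E(r)}\bigl(|\nabla^\perp N|^2-2|\nabla p|^2|N|^2\bigr).
\]
Apply Lemma \ref{lem:poincare} to $\phi=|N|$ and use $|\nabla|N||\le|\nabla^\perp N|$. This yields the first inequality. The second holds because $E(r)$ is connected and noncompact, so $N$ is not parallel.
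\end{proof}

\section{Least volume}\label{sec:volume}

A competitor far from $E(r)$ may have arbitrary tangent planes. The next lemma controls the term $\dot\omega\dot p$ on all of them. For linear maps $Y,A$ from a Euclidean space to $\R^k$, and a subspace $T$ with orthonormal basis $(E_j)$, write
\[
\langle Y,A\rangle_T=\sum_jY(E_j)\cdot A(E_j),\qquad |A|_T^2=\langle A,A\rangle_T.
\]

\begin{lemma}[Trace lemma]\label{lem:trace}
Let $A,Y,Z$ be linear maps from a Euclidean space to $\R^k$ whose $3k$ components are orthonormal linear forms. Let $T$ be a subspace of codimension $k$, and let $T_0=T\cap\Ker A$. Then
\[
|\langle Y,A\rangle_T|\le|A|_T\,|Z|_{T_0}.
\]
\end{lemma}

\begin{proof}
Let $T_1$ be the orthogonal complement of $T_0$ in $\Ker A$. Its dimension is at most $k$. The components of $Y$ and $Z$ are represented by $2k$ orthonormal vectors of $\Ker A$, so
\[
|Y|_{T_1}^2+|Z|_{T_1}^2\le\dim T_1\le k=|Z|_{T_0}^2+|Z|_{T_1}^2.
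\]
Thus $|Y|_{T_1}\le|Z|_{T_0}$.

Let $T_2$ be the orthogonal complement of $T_0$ in $T$. It lies in $T_0^\perp=T_1\oplus(\Ker A)^\perp$, and $Y$ vanishes on the second summand. Hence $|Y|_{T_2}\le|Y|_{T_1}$. Since $A$ vanishes on $T_0$,
\[
|\langle Y,A\rangle_T|=|\langle Y,A\rangle_{T_2}|\le|A|_T\,|Y|_{T_2}\le|A|_T\,|Z|_{T_0}.
\qedhere
\]
\end{proof}

Let $U\subset E(r)$ be an oriented compact connected domain with smooth boundary. We say that $U$ has \emph{least volume} if every compactly supported integral current in $S^{L-1}\times\Omega(r)$ with boundary $\partial U$ has mass at least $\vol(U)$. The competitors include all compact oriented submanifolds with the same oriented boundary. Their prices need not be positive.

\begin{theorem}\label{thm:volume}
Let $E(r)$ be minimal for the round price metric. If the prices of $U$ lie in an open ball of $S^{L-1}$ of radius $\pi/(2\sqrt2)$, then $U$ has least volume. If $\min\{L,M\}\le5$, every $U$ satisfies this hypothesis.
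\end{theorem}

\begin{proof}
We use the compactness theorem for integral currents \cite[4.2.17]{Federer}, and the constancy theorem \cite[4.1.7]{Federer} in the following form: a compactly supported top-dimensional cycle in a manifold diffeomorphic to $\R^{nL}$ is zero. If $k=0$, the projection to $\Omega(r)$ is isometric on $U$ and takes every competitor to the image of $U$, which proves the claim. So assume $k\ge1$.

Replacing the centre of the ball by its normalized projection to $W$ does not increase its distance from the prices of $U$. These prices therefore lie in a closed ball of $S_W$ with centre $o$ and radius $\rho_0<\pi/(2\sqrt2)$. Let $\mathcal K$ be the product of this ball with a closed ball of $\Omega(r)$ so large that $U\subset\mathcal K$. Denote the distance from $o$ in $S_W$ by $\rho$.

First, we find a minimizer inside $\mathcal K$. Write a unit vector as $p'+p''$, where $p'$ is its projection to $W\cap o^\perp$. The map $p'+p''\mapsto p'+|p''|o$ retracts $S^{L-1}$ onto the hemisphere $\{\rho\le\pi/2\}$ of $S_W$ without increasing lengths. On this hemisphere, replacing the polar coordinate $\rho$ by $\min\{\rho,\rho_0\}$ does not increase lengths either. Together with the nearest-point projection in $\Omega(r)$, these maps give a retraction of $S^{L-1}\times\Omega(r)$ onto $\mathcal K$ that does not increase mass.

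By compactness, there is an integral current $\Sigma$ of least mass among those supported in $\mathcal K$ with boundary $\partial U$. By the retraction, it has least mass among all competitors. In particular,
\begin{equation}\label{eq:stationary}
\int\Div_T\mathcal X\,d\|\Sigma\|=0
\end{equation}
for every $C^1$ vector field $\mathcal X$ on $S_W\times\Omega(r)$ with compact support disjoint from $\partial U$. Here $T$ is the approximate tangent plane of $\Sigma$. It has codimension $k$ in $S_W\times\Omega(r)$.

Second, we construct a barrier. Choose $\mu$ with $\sqrt2<\mu<\pi/(2\rho_0)$, and put $\chi=\cos(\mu\rho)$. This function is smooth and positive near $\mathcal K$. On $S_W$, its Hessian has the eigenvalue $-\mu^2\chi$ in the radial direction and $-\mu\sin(\mu\rho)\cot\rho$ in the others. Since $\tan(\mu\rho)\ge\mu\tan\rho$,
\begin{equation}\label{eq:chi}
\nabla^2\chi\le-\mu^2\chi\,|dp|^2.
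\end{equation}
Let $h=yp\in C$, so that $\widehat E=\{h=0\}$. Where $h\ne0$, define
\[
F=\log|h|-\log\chi.
\]
We claim that, at such points of $\mathcal K$ and for every plane $T$ of codimension $k$,
\begin{equation}\label{eq:claim}
dF|_T=0\quad\Longrightarrow\quad\tr_T\nabla^2F>0.
\end{equation}

Let $\nu=h/|h|$, and let $dh^\perp$ be the component of $dh$ orthogonal to $\nu$. On tangent vectors $(\dot p,\dot y,\dot z)$ define
\[
A=\dot p,\qquad Z=\dot yp,\qquad Y=\text{the projection of }\dot y^\top\nu\text{ to }W\cap p^\perp.
\]
In orthonormal bases of $W\cap p^\perp$ and $C$, these maps satisfy the hypothesis of Lemma \ref{lem:trace}. Along a geodesic of $S_W\times\Omega(r)$ we have $\dot h=Z+yA$ and $\ddot h=2\dot y\dot p-|\dot p|^2h$. Consequently
\[
\tr_T\nabla^2|h|=\frac{|dh^\perp|_T^2}{|h|}+2\langle Y,A\rangle_T-|h|\,|A|_T^2.
\]
Assume $dF|_T=0$. On $T_0=T\cap\Ker A$ we have $d\chi=0$, hence $\nu\cdot dh=0$ and $Z=dh^\perp$. Lemma \ref{lem:trace} gives
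\[
|\langle Y,A\rangle_T|\le|A|_T\,|dh^\perp|_T.
\]
Set $\sigma=|dh^\perp|_T/|h|$ and $\tau=|A|_T$. The first-order terms in $\nabla^2F$ cancel on $T$, so \eqref{eq:chi} yields
\[
\tr_T\nabla^2F=\frac{\tr_T\nabla^2|h|}{|h|}-\frac{\tr_T\nabla^2\chi}{\chi}
\ \ge\ (\sigma-\tau)^2+(\mu^2-2)\tau^2.
\]
If $\sigma=\tau=0$, then $T$ lies in $\Ker A\cap\Ker Z$, which has codimension $2k>k$. This is impossible, and \eqref{eq:claim} follows.

Third, we apply the usual maximum principle argument for minimal varieties (compare \cite{White}). Suppose that $h$ does not vanish identically on $\spt\Sigma$. Then $F$ has a finite maximum $F_0$ there, and the set $\spt\Sigma\cap\{F\ge F_0-1\}$ is compact. By \eqref{eq:claim} and the compactness of the Grassmann bundle over this set, there is $\kappa\ge2$ such that
\[
\tr_T\nabla^2F+\kappa\,|dF|_T^2>0
\]
for all planes $T$ of codimension $k$ at its points. Put
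\[
s=\max\{F-F_0+2/\kappa,\,0\},\qquad\mathcal X=s^2\nabla F.
\]
Extended by zero and cut off outside a neighbourhood of $\mathcal K$, the field $\mathcal X$ is $C^1$ and vanishes near $U$. On $\spt\Sigma$ we have $s\le2/\kappa$, and so, where $s>0$,
\[
\Div_T\mathcal X=s^2\tr_T\nabla^2F+2s\,|dF|_T^2
\ge s^2\bigl(\tr_T\nabla^2F+\kappa\,|dF|_T^2\bigr)>0.
\]
Elsewhere the divergence is zero. Since $s>0$ near a point of $\spt\Sigma$, this contradicts \eqref{eq:stationary}.

Thus $\Sigma$ is supported in $\widehat E\cap\{\rho<\pi/2\}$. This set is a vector bundle over an open hemisphere, so it is diffeomorphic to $\R^{nL}$. The cycle $\Sigma-U$ vanishes by the constancy theorem, and $U$ has least volume.

It remains to prove the last assertion, which is a case of Jung's theorem on the sphere. Let $v\neq0$ be the point of least norm in the convex hull of the prices of $U$. All these prices satisfy $p\cdot v\ge|v|^2$, and $v$ is a convex combination of those for which equality holds. The latter lie in an affine hyperplane of $W$. By Carath\'eodory's theorem, $v=\sum_j\lambda_jp^j$ with at most $k+1$ terms. Since prices have positive inner products,
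\[
|v|^2\ge\sum_j\lambda_j^2\ge\frac1{k+1}\ge\frac15.
\]
Every price of $U$ therefore makes an angle of at most $\arccos(1/\sqrt5)$ with $v$, and
\[
\arccos(1/\sqrt5)<1.108<1.110<\pi/(2\sqrt2).
\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:units}
For the round price metric and arbitrary $L$ and $M$, the conditions of Theorem \ref{thm:main} hold if and only if, for some choice of the units of the commodities, every compact domain $U\subset E(r)$ has least volume. When $\min\{L,M\}\le5$, ``some'' may be replaced by ``every''.
\end{corollary}

\begin{proof}
A change of units multiplies each price by a positive constant before normalization. It acts linearly on $\cB$ and so does not affect linearity of $B(r)$. Least volume in some units implies minimality in those units, hence linearity.

Conversely, suppose that $B(r)$ is linear. By \eqref{eq:CD} and the strict positivity of $\Lambda$, the ratios $p_\ell/p_L$ are bounded on $\cP$. If the unit of commodity $L$ is large enough, all equilibrium prices are close to the last coordinate axis, and Theorem \ref{thm:volume} applies to every $U$. When $\min\{L,M\}\le5$, it applies in any units.
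\end{proof}

\begin{remark}
The hypothesis of Theorem \ref{thm:volume} holds for every small domain, in all dimensions and in all units. Hence, with prices on the sphere and oriented competitors, the minimal entropy property of \cite{LM2021} is equivalent to each condition of Theorem \ref{thm:main}. What is left open is least volume for domains whose prices are spread more widely than Theorem \ref{thm:volume} allows, which requires $L\ge6$ and $M\ge6$. Such domains are stable by Theorem \ref{thm:stable}.
\end{remark}

\end{document}
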